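# Random Walks on Polytopes: A Short Proof that Dikin Walk Mixes Rapidly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a bounded polytope cut out of $\mathbb{R}^n$ by $m$ inequalities. Kannan and Narayanan proved that Dikin walk, started at a point of asymmetry $s$, is within $\epsilon$ of uniform after $O\left(mn\left(n\log(sm)+\log\frac1\epsilon\right)\right)$ steps. We give a short proof of their theorem, for the same walk, with smaller constants and in every dimension. We bound the spectral gap directly, by averaging a test function against a softened copy of the transition density. The only substantial result we quote is the Brascamp–Lieb variance inequality. The rest is calculus, Cauchy–Schwarz, and the second and fourth moments of a ball.

## 1 Introduction

We give a new analysis of *Dikin walk*, the affine invariant Markov chain introduced by Kannan and Narayanan [10] for sampling polytopes. The analysis has the following features.

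1. It uses no conductance, isoperimetric inequality or Hilbert metric, and it never compares the steps taken from two different points.
2. It uses no tail bounds or limit theorems. The local analysis consists of two expectations over one ball.
3. It treats the original walk, with uniform proposals from ellipsoids of radius $3/40$, started at a single point.

The proof in [10] first shows that the steps from two nearby points overlap, which takes a dozen lemmas and requires $n$ to be large. It then compares the Dikin norm with the Hilbert metric and applies Lovász's isoperimetric inequality [12], itself a consequence of the localization lemma. This bounds the conductance, and a theorem of Lovász and Simonovits [13] gives the mixing time.

The simplest earlier proof we know is that of Sachdeva and Vishnoi [14]. They shortened the overlap estimate for a variant of the walk with Gaussian proposals. Their argument uses Pinsker's inequality, hypercontractive tail bounds for Gaussian polynomials, Isserlis' formula and properties of Vaidya's volumetric barrier [15]. The passage from overlap to mixing is quoted from [12].

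Laddha, Lee and Vempala [11] gave a short argument for uniform proposals of smaller radius. As Chen and Kook [8] explain, it does not check that the current point lies in the ellipsoid of the proposed one. The results of [8] cover more general metrics with Gaussian proposals, again through conductance and cross-ratio isoperimetry.

We prove the following statement. The walk is defined in Section 2.1.

**Theorem 1.** *Let $n\ge1$, let $K\subset\mathbb{R}^n$ be a bounded polytope given by $m$ inequalities, and let $x_0,x_1,\dots$ be a Dikin walk started at an interior point $x_0$. Write $s$ for the supremum of $\frac{|p-x_0|}{|q-x_0|}$ over chords $\overline{pq}$ through $x_0$. For every measurable $S\subseteq K$ and every integer $\tau\ge0$,*

$$\left|\mathbb{P}[x_\tau\in S]-\frac{\mathrm{vol}(S)}{\mathrm{vol}(K)}\right|\le 12\,(14s\sqrt m)^{n/2}\exp\left(-\frac{\tau}{2\times10^8\,mn}\right).$$

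*In particular, the left side is less than $\epsilon$ once $\tau>2\times10^8\,mn\left(\frac n2\ln(14s\sqrt m)+\ln\frac{12}{\epsilon}\right)$.*

This contains Theorem 1 of [10], which assumes that $n$ is large and that $\tau>7\times10^8\,mn\left(n\ln(20s\sqrt m)+\ln\frac{32}\epsilon\right)$.

### 1.1 The argument and its sources

The factor $m$ comes from a Poincaré inequality for smooth functions in the Dikin norm (Theorem 3). An inequality of this order appears in Gu, Shi, Tian and Yang [9, Lemma 3], where it serves a different sampler. The proof we give is a real-variable version of the trick by which Berndtsson and Charpentier [4] derive the Donnelly–Fefferman estimate from Hörmander's; see also [5].

The factor $n$ is the cost of approximating an arbitrary function by a smooth one (Lemma 1). The scheme is to average against a kernel that is dominated by the chain and has small Fisher information. Andrieu and Power [1] develop this scheme in the Euclidean setting, and we carry it out in full in the Dikin norm.

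The choice of coordinates, the fourth moment bound and the pairing of a proposal with its reflection are ideas from [10]. Lemma 4 is the tangent form of Vaidya's convexity theorem [15] together with a gradient bound also found in [10]. We prove it by the standard argument for the Ball–Barthe determinant inequality [3]. The denominator in (3) is that of Barker's acceptance rule [2].

Our contribution is the kernel (3), its two estimates (Lemmas 2 and 3), and the resulting route to Theorem 1.

## 2 Sampling a Polytope by Dikin Walk

### 2.1 Preliminaries

We discard the boundary and write $K=\{x: a_i^Tx<b_i,\ 1\le i\le m\}$. Let $\pi$ be the uniform probability measure on $K$, and $\|\cdot\|_2$ the norm of $L^2(\pi)$. The logarithmic barrier and its Hessian are

$$\phi(x)=-\sum_i\ln(b_i-a_i^Tx),\qquad H(x)=\sum_i\frac{a_ia_i^T}{(b_i-a_i^Tx)^2}.$$

The Dikin norm is $\|v\|_x=(v^TH(x)v)^{1/2}$, and its dual is $\|\xi\|_x^*=(\xi^TH(x)^{-1}\xi)^{1/2}$. Put

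$$r=\tfrac3{40},\qquad D_x=\{y:\|y-x\|_x\le r\},\qquad V_x=\mathrm{vol}(D_x).$$

Thus $V_x$ is a constant multiple of $\det H(x)^{-1/2}$. On $D_x$, each slack $b_i-a_i^Ty$ is at least $1-r$ times its value at $x$. Hence, as $x$ ranges over a compact subset of $K$, the ellipsoids $D_x$ stay in a compact subset of $K$.

From $x$, Dikin walk does nothing with probability $\frac12$. Otherwise it draws $y$ uniformly from $D_x$ and, provided that $x\in D_y$, moves there with probability $\min(1,V_x/V_y)$. Its moves therefore have the symmetric density

$$p(x,y)=\frac{\mathbf 1[\,y\in D_x\text{ and }x\in D_y\,]}{2\max(V_x,V_y)},$$

and the remaining probability stays at $x$. The transition operator $P$ is self-adjoint on $L^2(\pi)$. It is positive semidefinite because the walk is lazy. For bounded measurable $f$, the symmetry of $p$ gives

$$\langle f,(I-P)f\rangle=\frac12\int\Gamma_f\,d\pi,\qquad\text{where }\ \Gamma_f(x)=\int(f(y)-f(x))^2p(x,y)\,dy.\tag{1}$$

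### 2.2 Variance inequality

We quote one classical theorem [7, Theorem 4.1]. See [6] for the version on a convex domain, derived from the Prékopa–Leindler inequality.

**Theorem 2 (Brascamp–Lieb).** *Let $\Omega\subseteq\mathbb{R}^n$ be open and convex. Let $U\in C^2(\Omega)$ have positive definite Hessian, with $\int_\Omega e^{-U}<\infty$. If $G\in C^1(\Omega)$ satisfies $\int_\Omega G^2e^{-U}<\infty$ and $\int_\Omega Ge^{-U}=0$, then*

$$\int_\Omega G^2e^{-U}\le\int_\Omega\nabla G^T(\nabla^2U)^{-1}\nabla G\;e^{-U}.$$

### 2.3 Dikin norm and Poincaré inequality

Theorem 2 does not apply to $\pi$, whose potential is constant. We apply it to a small multiple of the barrier, and choose the test function so that the weight cancels.

**Theorem 3.** *Every bounded $g\in C^1(K)$ satisfies*

$$\mathrm{Var}_\pi(g)\le4m\int\big(\|\nabla g(x)\|_x^*\big)^2\,d\pi(x).$$

*Proof.* By Cauchy–Schwarz, $\nabla\phi(x)^Tv=\sum_i\frac{a_i^Tv}{b_i-a_i^Tx}\le\sqrt m\,\|v\|_x$ for all $v$. Thus $\|\nabla\phi\|_x^*\le\sqrt m$.

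Let $U=\phi/m$, and note that $e^{-U}$ is bounded. Subtract a constant from $g$ so that $\int ge^{-U/2}d\pi=0$. Theorem 2, applied to $G=ge^{U/2}$, and the triangle inequality give

$$\|g\|_2\le\left(m\int\Big(\Big\|\nabla g+\frac{g\nabla\phi}{2m}\Big\|_x^*\Big)^2d\pi\right)^{1/2}\le\left(m\int\big(\|\nabla g\|_x^*\big)^2d\pi\right)^{1/2}+\frac12\|g\|_2.$$

Rearrange, and use $\mathrm{Var}_\pi(g)\le\|g\|_2^2$. □

### 2.4 Smoothing by a softened step

The next lemma connects Theorem 3 to the walk. We deduce it from Lemmas 2 and 3, which follow it.

**Lemma 1.** *For every bounded measurable $f$ on $K$, there is a bounded $g\in C^1(K)$ such that, at every $x\in K$,*

$$|f(x)-g(x)|\le7\sqrt{\Gamma_f(x)},\qquad\|\nabla g(x)\|_x^*\le4500\sqrt{n\,\Gamma_f(x)}.$$

*Proof.* For $t\ge0$ let $\chi(t)=(\max(0,1-t^n))^2$. This function is $C^1$ and nonincreasing, and

$$0\le\chi\le1,\qquad|\chi'|\le2n\sqrt\chi\le2n.\tag{2}$$

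For $x,y\in K$ define

$$\kappa(x,y)=\frac{\chi(\alpha)\,\chi(\beta)}{V_x+V_y},\qquad\text{where }\ \alpha=\frac{\|y-x\|_x^2}{r^2},\quad\beta=\frac{\|y-x\|_y^2}{r^2}.\tag{3}$$

Then $\kappa$ is $C^1$ and $0\le\kappa\le2p$. Put

$$Z(x)=\int\kappa(x,y)\,dy,\qquad g(x)=\frac1{Z(x)}\int f(y)\,\kappa(x,y)\,dy.$$

Lemma 2 gives $Z\ge\frac1{21}$. Locally in $x$, both integrals run over a fixed compact subset of $K$, so we may differentiate under the integral sign. Thus $g$ is $C^1$, and it is bounded because it is an average of $f$.

Since $g(x)$ is the mean of $f$ with weight $\kappa(x,\cdot)$,

$$Z(x)(f(x)-g(x))^2+\int(f(y)-g(x))^2\kappa\,dy=\int(f(y)-f(x))^2\kappa\,dy\le2\Gamma_f(x).\tag{4}$$

The first claim follows, as $\sqrt{42}<7$.

For the second, let $\|v\|_x=1$, and let $\partial_v$ denote the derivative in $x$ along $v$. By the quotient rule,

$$\partial_vg(x)=\frac1{Z(x)}\int(f(y)-g(x))\,\partial_v\kappa(x,y)\,dy.$$

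Lemma 3 and (4) bound its absolute value by $21\cdot150\sqrt{2n\Gamma_f(x)}\le4500\sqrt{n\Gamma_f(x)}$. □

Lemmas 2 and 3 concern a single point $x$, and their statements are affine invariant. We may therefore work in the *frame at $x$*: we translate $x$ to the origin, scale the inequalities so that $b_i=1$, and change basis so that

$$H(0)=\sum_ia_ia_i^T=I.$$

Then $D_0$ is the Euclidean ball of radius $r$. Also $|a_i|\le1$, so $\sum_i|a_i|^4\le\sum_i|a_i|^2=n$. For a point $y$, write

$$u_i=a_i^Ty,\qquad Q=\sum_iu_i^4,\qquad\text{so that}\quad r^2\alpha=\sum_iu_i^2=|y|^2,\quad r^2\beta=\sum_i\frac{u_i^2}{(1-u_i)^2}.$$

Let $\mathbb{E}$ denote the average over $y\in D_0$. For any vector $a$, the moments of the ball are

$$\mathbb{E}(a^Ty)^2=\frac{r^2|a|^2}{n+2},\qquad\mathbb{E}(a^Ty)^4=\frac{3r^4|a|^4}{(n+2)(n+4)},\qquad\text{whence}\quad\mathbb{E}Q\le\frac{3r^4}n.\tag{5}$$

On $D_0$ we have $|u_i|\le r$, and for $|u|\le r$,

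$$0\le\frac1{(1-u)^2}-1-2u=\frac{(3-2u)u^2}{(1-u)^2}\le4u^2.\tag{6}$$

**Lemma 2.** *For every $x\in K$, $Z(x)\ge\frac1{21}$.*

*Proof.* Work in the frame at $x$. Suppose that $y\in D_0$ and $\sum_iu_i^3\le0$. Then (6) gives $\beta\le\alpha+4Q/r^2$, so (2) gives $\chi(\beta)\ge\chi(\alpha)-8nQ/r^2$. With the vector $w$ of Lemma 4 below,

$$\frac{2V_0}{V_0+V_y}\ge\min\left(1,\frac{V_0}{V_y}\right)\ge e^{-|w^Ty|}\ge1-|w^Ty|.$$

Since $0\le\chi\le1$, it follows that

$$2V_0\,\kappa(0,y)\ge\chi(\alpha)\chi(\beta)-|w^Ty|\ge\chi(\alpha)^2-\frac{8nQ}{r^2}-|w^Ty|.$$

Call the last expression $L(y)$. It is even in $y$, while $\sum_iu_i^3$ is odd. So for every $y\in D_0$ the bound applies to at least one of $y$ and $-y$, and

$$2V_0\big(\kappa(0,y)+\kappa(0,-y)\big)\ge L(y).$$

We average this over $D_0$. The variable $t=(|y|/r)^n$ is uniform on $[0,1]$, and $\alpha^n=t^2$. Using (5) and $|w|\le\sqrt n$, we get

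$$4Z(0)\ge\int_0^1(1-t^2)^4\,dt-24r^2-r=\frac{128}{315}-\frac{21}{100}>\frac4{21}.\qquad\square$$

**Lemma 3.** *If $x\in K$, $\|v\|_x=1$ and $F$ is bounded and measurable, then*

$$\left|\int F(y)\,\partial_v\kappa(x,y)\,dy\right|\le150\sqrt n\left(\int F(y)^2\kappa(x,y)\,dy\right)^{1/2}.$$

*Proof.* Work in the frame at $x$. Both integrands vanish outside $D_0$, so let $y\in D_0$. Put $c_i=a_i^Tv$. Then $\sum_ic_i^2=1$ and $\sum_ic_iu_i=v^Ty$.

At the pair $(tv,y)$ we have $r^2\alpha=\sum_i\left(\frac{u_i-tc_i}{1-tc_i}\right)^2$ and $r^2\beta=\sum_i\left(\frac{u_i-tc_i}{1-u_i}\right)^2$. Differentiating at $t=0$,

$$r^2\partial_v\alpha=-2\sum_ic_iu_i(1-u_i),\qquad r^2\partial_v\beta=-2\sum_ic_iu_i(1-u_i)^{-2}.$$

By (6), both $1-u_i$ and $(1-u_i)^{-2}$ are within $3|u_i|$ of $1$. Cauchy–Schwarz gives $\sum_i|c_i|u_i^2\le\sqrt Q$, so

$$|\partial_v\alpha|+|\partial_v\beta|\le\frac4{r^2}\left(|v^Ty|+3\sqrt Q\right).$$

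Lemma 4 gives $|\partial_v\ln V|\le\sqrt n$ at the origin. The product rule and (2) now yield

$$|\partial_v\kappa|\le\frac{\sqrt{\chi(\alpha)\chi(\beta)}}{V_0+V_y}\,R\le\sqrt{\frac\kappa{V_0}}\;R,\qquad\text{where }\ R=\frac{8n}{r^2}\left(|v^Ty|+3\sqrt Q\right)+\sqrt n.$$

By Cauchy–Schwarz, $\left|\int F\,\partial_v\kappa\,dy\right|\le(\mathbb{E}R^2)^{1/2}\left(\int F^2\kappa\,dy\right)^{1/2}$. Finally, (5) and the triangle inequality give

$$(\mathbb{E}R^2)^{1/2}\le\left(\frac8r+24\sqrt3+1\right)\sqrt n<150\sqrt n.\qquad\square$$

**Lemma 4.** *In the frame at $x$, let $w=\sum_i|a_i|^2a_i$. Then $|w|\le\sqrt n$, and $V_y\le V_0\,e^{-w^Ty}$ for all $y\in K$. The gradient of $\ln V$ at the origin is $-w$.*

*Proof.* For a unit vector $v$, Cauchy–Schwarz gives $(w^Tv)^2\le\sum_i|a_i|^4\cdot\sum_i(a_i^Tv)^2\le n$.

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $H(y)$. For each $j$, the numbers $(a_i^Te_j)^2$ sum to $1$. By concavity of the logarithm and $-\ln(1-u)\ge u$,

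$$2\ln\frac{V_0}{V_y}=\ln\det H(y)=\sum_j\ln\sum_i\frac{(a_i^Te_j)^2}{(1-u_i)^2}\ge\sum_{i,j}(a_i^Te_j)^2\,2u_i=2w^Ty.$$

Both ends are smooth in $y$ and equal at $y=0$, so their gradients agree there. □

### 2.5 Spectral gap and mixing time

Set $\lambda=1/(2\times10^8\,mn)$.

**Theorem 4.** *If $f\in L^2(\pi)$ has mean zero, then $\|Pf\|_2\le(1-\lambda)\|f\|_2$.*

*Proof.* First let $f$ be bounded, and take $g$ from Lemma 1. By Theorem 3,

$$\sqrt{\mathrm{Var}_\pi(f)}\le\|f-g\|_2+\sqrt{\mathrm{Var}_\pi(g)}\le\left(7+9000\sqrt{mn}\right)\left(\int\Gamma_f\,d\pi\right)^{1/2}.$$

Since $7+9000\sqrt{mn}\le10^4\sqrt{mn}$, (1) gives $\lambda\,\mathrm{Var}_\pi(f)\le\langle f,(I-P)f\rangle$. This extends to $L^2(\pi)$ by density. On functions of mean zero, the self-adjoint operator $P$ therefore lies between $0$ and $(1-\lambda)I$. □

It remains to handle a start at a single point.

*Proof of Theorem 1.* Work in the frame at $x_0$, and note that $s\ge1$. If $y\in K$, then $-y/s\in K$, so $-s<a_i^Ty<1$ for all $i$. Hence $|y|^2=\sum_i(a_i^Ty)^2\le ms^2$, and

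$$M:=\frac{\mathrm{vol}(K)}{V_0}\le\left(\frac{s\sqrt m}r\right)^n\le(14s\sqrt m)^n.$$

Let $f_0=\mathbf 1_S-\pi(S)$ and $f_k=P^kf_0$, defined at every point of $K$. Then $f_k(0)=\mathbb{P}[x_k\in S]-\pi(S)$. Since $\|f_0\|_2\le\frac12$, Theorem 4 gives $\|f_k\|_2\le\frac12(1-\lambda)^k$.

The probability of moving from the origin is $\ell=\int p(0,y)\,dy\ge Z(0)/2\ge\frac1{42}$. Conditioning on the first step,

$$f_{k+1}(0)=(1-\ell)f_k(0)+\int p(0,y)f_k(y)\,dy.$$

The integral has absolute value at most

$$\frac1{2V_0}\int_{D_0}|f_k|\le\frac12\left(\frac1{V_0}\int_Kf_k^2\right)^{1/2}=\frac{\sqrt M}2\|f_k\|_2.$$

Therefore

$$|f_{k+1}(0)|\le\frac{41}{42}|f_k(0)|+\frac{\sqrt M}4(1-\lambda)^k.$$

We have $|f_0(0)|\le1\le\sqrt M$ and $12\cdot\frac{41}{42}+\frac14\le12(1-\lambda)$. By induction,

$$|f_\tau(0)|\le12\sqrt M(1-\lambda)^\tau\le12\,(14s\sqrt m)^{n/2}e^{-\lambda\tau}.\qquad\square$$

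## 3 The walk used for linear programming

The linear programming algorithm of [10] uses a second chain, which accepts a proposal $y$ whenever $x\in D_y$. Its moves have density

$$p'(x,y)=\frac{\mathbf 1[\,y\in D_x\text{ and }x\in D_y\,]}{2V_x}.$$

This chain is lazy, and it is reversible for the probability measure $\pi'$ with density proportional to $V_x$. Our argument covers it with no new estimates.

**Theorem 5.** *Theorem 4 holds for this chain, with $\pi'$ in place of $\pi$ and the same $\lambda$.*

*Proof.* By Lemma 4, $\ln V$ lies below each of its tangent planes, so it is concave. The potential $\phi/m-\ln V$ thus has Hessian at least $H/m$. Apply Theorem 2 with this potential to $G=ge^{\phi/(2m)}$, after shifting $g$ so that $\int ge^{-\phi/(2m)}d\pi'=0$. The computation in the proof of Theorem 3 then gives that theorem for $\pi'$.

The bounds of Lemma 1 are pointwise, and replacing $p$ by $p'\ge p$ can only increase $\Gamma_f$. Identity (1) holds for $p'$ and $\pi'$ by reversibility. The proof of Theorem 4 now applies unchanged. □

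The analysis of the algorithm in [10] uses conductance only to obtain an $L^2$ contraction factor of $1-3.2\times10^{-9}/(mn)$. Theorem 5 gives $1-5\times10^{-9}/(mn)$ and can replace that step. We do not revisit the rest of that analysis.
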